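# Approximate Nash Equilibrium from Unilateral Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regret-based strategies lead to correlated equilibrium because each player, by himself, can force the empirical distribution of play toward a set determined by his own payoffs. We show that the same method reaches approximate Nash equilibrium when the sets are allowed to be non-convex. Fix $\varepsilon>0$, and consider $N$-person games with payoffs in $[0,1]$ and at least $4N+4$ actions per player. We assign an approachable set to each payoff function so that, in every game, the players' sets meet in exactly one point, an $\varepsilon$-Nash equilibrium. Each set is approached, against all opponents, by a stationary strategy derived from a smooth potential. For small $\varepsilon$, such sets cannot imply Hannan-consistency and, with two players, cannot be convex. Smooth potentials cannot yield $\varepsilon=0$.

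Keywords: adaptive strategies, approachability, Nash equilibrium, correlated equilibrium, regret.

Journal of Economic Literature Classification: C7, D8, C6.

## 1. Introduction

Suppose that a game is played over and over, and that each player knows only his own payoff function. We ask what can be concluded about long-run play from properties that each player can enforce alone, whatever the others do.

The theory of regret-based strategies rests on such properties. A player can force the empirical distribution of play toward the set where he has no regret (Hannan [1957]), or no conditional regret (Foster and Vohra [1997], Hart and Mas-Colell [2000]). These sets are approachable in the sense of Blackwell [1956], and Hart and Mas-Colell [2001] found a whole class of stationary strategies that approach them, each derived from a potential. Call a set that a player can approach a *guarantee*. If every player secures a guarantee, play converges to the intersection. For conditional regrets, this is the set of correlated equilibria.

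How far does this method go? Earlier results point to correlated equilibrium as its limit. Greenwald and Jafari [2003] showed that, among regrets for linear transformations of one's own play, none is stronger than conditional regret. Arunachaleswaran, Collina and Schneider [2024] showed that, in non-degenerate two-person games, the convex set of outcomes permitted by a no-regret strategy includes all those with no conditional regret.

The known uncoupled procedures that lead to Nash equilibrium work differently. Some are searches whose success depends on the others searching too (Foster and Young [2006], Hart and Mas-Colell [2006], Germano and Lugosi [2007]). Others require all players to share a deterministic forecast (Kakade and Foster [2008], Foster and Hart [2018]). As far as we know, none obtains Nash equilibrium as an intersection of guarantees.

In this paper we show that approximate Nash equilibrium is such an intersection, provided that each of the $N$ players has at least $4N+4$ actions. There is thus a notion of "regret," the distance to one's own set, with three properties. It depends only on own payoffs and the empirical distribution. Each player can make it of order $t^{-1/2}$ against arbitrary opponents. When it vanishes for everyone, the empirical distribution is an $\varepsilon$-Nash equilibrium. The sets also have smooth potentials, as in Hart and Mas-Colell [2001].

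The construction lets the players signal their rounded payoffs through their play. That device is familiar (see Hart and Mansour [2010]), but it does not suffice here. A guarantee must hold against opponents who change their signals. It therefore contains distributions at which the player is still in transit between two responses, and these must be kept out of the intersection. We make each player leave a positive trace, in a covariance between his actions and the others', whenever their signals change. The traces of all the players sum to zero identically. At a common point of the guarantees, therefore, nobody is in transit.

We proceed as follows. Section 2 proves a general theorem on intersections of guarantees. Section 3 applies it to Nash equilibrium, and shows by counterexamples what must be given up: Hannan-consistency, continuity in the payoffs and, for smooth potentials, exactness. Section 4 shows that, with two players, correlated equilibrium is the limit of *convex* guarantees. Section 5 discusses the scope of the results.

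## 2. Guarantees

### 2.1. Model and Main Theorem

There are $N\ge2$ players. Player $i$ has a finite set $S^i$ of at least two actions. Put $S:=\prod_i S^i$ and $\Delta:=\Delta(S)$. For $z\in\mathbb R^S$, we write $z^i$ and $z^{-i}$ for the marginals on $S^i$ and $S^{-i}$. The unit mass at $s$ is $\delta_s$, and $|\cdot|$ is the Euclidean norm. Throughout, $\tau\in\Delta(S^{-i})$ is a possibly correlated mixed action of the opponents of $i$.

Play takes place at times $t=1,2,\dots$, and all past actions are observed. The empirical distribution up to $t$ is $z_t\in\Delta$. It is the average payoff in the game whose vector payoff at $s$ is $\delta_s$.

A closed set $C\subset\Delta$ is a *guarantee* of $i$ if he can approach it: some strategy of $i$ makes $\operatorname{dist}(z_t,C)\to0$ almost surely, uniformly over the strategies of $-i$. A non-empty closed set $C\subset\Delta$ is a *B-set* of $i$ if every $z\in\Delta$ has a nearest point $\hat z\in C$ and a mixed action $\sigma\in\Delta(S^i)$ such that
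$$
(z-\hat z)\cdot(\sigma\otimes\tau-\hat z)\le0\quad\text{for all }\tau. \tag{2.1}
$$
*Blackwell's strategy* plays this $\sigma$ at $z=z_t$. We use two classical results (see also Perchet [2014, Section 1.1]).

**Theorem (Blackwell [1956]; Hou [1971], Spinat [2002]).** *(1) Every B-set $C$ is a guarantee, and Blackwell's strategy yields $E[\operatorname{dist}(z_t,C)^2]\le2/t$. (2) Every guarantee contains a B-set.*

A *potential strategy* of $i$ for $C$ plays $\sigma(z_t)$ at time $t+1$, where $\sigma:\Delta\to\Delta(S^i)$ is a measurable mapping that satisfies, for some function $P$, the following conditions.

**(P1)** $P$ is a non-negative $C^\infty$ function on the affine hull of $\Delta$, and it vanishes exactly on $C$.

**(P2)** $\sigma$ is continuous on $\Delta\setminus C$.

**(P3)** $\nabla P(z)\cdot(\sigma(z)\otimes\tau-z)<0$ for all $z\in\Delta\setminus C$ and all $\tau$.

The direction $\nabla P$ is continuous and integrable, as required by Hart and Mas-Colell [2001]. Condition (P3) is the form that their separation condition takes when $C$ need not be convex.

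Let each player $i$ have a privately known *type* $\theta^i$ in a finite set $\Theta^i$, and put $\Theta:=\prod_i\Theta^i$.

**Theorem 2.1.** *Assume that $|S^i|\ge4N+4$ for all $i$. Let $f:\Theta\to\prod_i\Delta(S^i)$ be any mapping, and let $\varepsilon>0$. Then there are B-sets $C^i(\theta^i)$, potential strategies $\sigma^i(\cdot\,;\theta^i)$ for them, and a constant $K$, such that for every $\theta\in\Theta$:*

*(i) The intersection $\bigcap_iC^i(\theta^i)$ is a single point $z(\theta)$. It is a product distribution, and $|z^i(\theta)-f^i(\theta)|\le\varepsilon$ for all $i$.*

*(ii) For all $z\in\Delta$,*
$$|z-z(\theta)|^2\le K\max_i\operatorname{dist}(z,C^i(\theta^i)).$$

*(iii) For all $i$ and all $z$ close enough to $z(\theta)$, we have $|\sigma^i(z;\theta^i)-f^i(\theta)|\le\varepsilon$.*

**Remarks.**

1. Player $i$'s set depends only on his own type, whereas $f^i$ may depend on all the types.
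2. Convergence to $z(\theta)$ needs no agreement on strategies. Each player may approach his set in any way.
3. No actions are reserved for messages: $f^i(\theta)$ may be any point of $\Delta(S^i)$.

### 2.2. Proof of Theorem 2.1

We first record two general facts. The first is the usual potential argument. The second expresses the known equivalence between B-sets and discriminating domains (As Soulaimani, Quincampoix and Sorin [2009]).

**Lemma 2.2.** *A potential strategy for $C$ makes $\operatorname{dist}(z_t,C)\to0$ almost surely, against every strategy of $-i$.*

**Proof.** Put $\gamma(z):=-\max_\tau\nabla P(z)\cdot(\sigma(z)\otimes\tau-z)$. This function vanishes on $C$, where $\nabla P=0$, and is continuous and positive on $\Delta\setminus C$. By Taylor's formula, the conditional expectation of $P(z_{t+1})$ given the past is at most
$$P(z_t)-\frac{\gamma(z_t)}{t+1}+O(t^{-2}).$$
The supermartingale convergence theorem implies that, almost surely, $P(z_t)$ converges and $\sum_t\gamma(z_t)/(t+1)<\infty$. A positive limit would keep $\gamma(z_t)$ eventually bounded away from zero. Hence $P(z_t)\to0$. ∎

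**Lemma 2.3.** *A non-empty closed set $C\subset\Delta$ is a B-set of $i$ if and only if, for every $z\in C$, every $\tau$ and every $\alpha\in(0,1)$, there is $\sigma\in\Delta(S^i)$ such that*
$$
(1-\alpha)z+\alpha\,\sigma\otimes\tau\in C. \tag{2.2}
$$

**Proof.** Assume (2.2). Let $z\in\Delta$, and let $\hat z$ be a nearest point in $C$. The point $(1-\alpha)\hat z+\alpha\,\sigma\otimes\tau$ given by (2.2) is no closer to $z$ than $\hat z$ is. Expanding the square gives $(z-\hat z)\cdot(\sigma\otimes\tau-\hat z)\le\alpha$. Letting $\alpha\to0$ and applying the minimax theorem yields (2.1).

Conversely, (2.1) implies, for $\beta\in(0,1)$,
$$
\operatorname{dist}\big((1-\beta)z+\beta\,\sigma\otimes\tau,\;C\big)^2\le(1-\beta)^2\operatorname{dist}(z,C)^2+2\beta^2. \tag{2.3}
$$
Start at $z\in C$ and take $n$ such steps against a fixed $\tau$, with $(1-\beta)^n=1-\alpha$. The endpoint has the form in (2.2), and its squared distance from $C$ is at most $2n\beta^2$. This tends to zero as $n\to\infty$, and compactness completes the proof. ∎

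**Signals.** Put $d:=4N+1$, and number each player's actions $0,1,2,\dots$. For $p\in\mathbb R^{S^i}$ define
$$
\xi(p):=(p_1,p_2),\qquad \pi p:=(p_3,\dots,p_{d+2}).
$$
For $v\in\mathbb R^d$, let $Jv:=\sum_{k=1}^d v_k(\delta_{k+2}-\delta_0)$. Then $\pi Jv=v$, $\xi(Jv)=0$ and $|Jv|\le d|v|$. The *signal* received by $i$ is
$$
y^i(z):=L^iz^{-i},\qquad\text{where}\quad L^iq:=\sum_{j\ne i}\operatorname{sgn}(j-i)\,\pi q^j .
$$
It depends only on the one-player marginals, and $|L^i\tau|\le N$.

We shall choose a *target* $g^i(\theta)\in\Delta(S^i)$ for each $\theta$, and a *hub* $h^i(\theta^i)\in\Delta(S^i)$ for each $\theta^i$. Call the vectors
$$v^i(\theta):=\pi g^i(\theta)-\pi h^i(\theta^i)$$
*directions*. Let $\mathcal V$ be the finite family of subspaces of $\mathbb R^d$ spanned by at most $2N$ directions, of any players and types. It includes $\{0\}$. For $\varphi\in\Theta^{-i}$ put
$$
o^i(\varphi):=\sum_{j\ne i}\operatorname{sgn}(j-i)\,\pi h^j(\varphi^j),\qquad
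F^i(\varphi):=\bigcup_{V\in\mathcal V}\big(o^i(\varphi)+V\big).
$$
Player $i$ will read a signal near $F^i(\varphi)$ as saying that the others' types are $\varphi$.

**Lemma 2.4.** *The targets and hubs can be chosen so that:*

*(a) Each $g^i(\theta)$ has full support, and $|g^i(\theta)-f^i(\theta)|<\varepsilon/2$.*

*(b) Each hub $h$ of player $i$ has $h_1=h_2=0$ and all other coordinates positive. Moreover, $h_0>g_1+g_2$ for all his targets $g$.*

*(c) For fixed $i$ and $\theta^i$, the points $\xi(g^i(\theta^i,\varphi))$, $\varphi\in\Theta^{-i}$, are distinct, and no three are collinear.*

*(d) For some $\rho>0$, the distance between $F^i(\varphi)$ and $F^i(\varphi')$ is at least $4\rho$ whenever $\varphi\ne\varphi'$.*

**Proof.** Conditions (a) and (b) define a non-empty open set of the free coordinates, and (c) fails only on a null set. For (d), it suffices that
$$o^i(\varphi)-o^i(\varphi')\notin V+V'\quad\text{for all }V,V'\in\mathcal V.$$
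Change variables linearly, replacing the vectors $\pi g^j(\theta)$ by the directions. When the directions are fixed, $V+V'$ is a fixed subspace of dimension at most $4N<d$. If $\varphi^j\ne\varphi'^j$, the difference above contains the free variable $\pi h^j(\varphi^j)$ with coefficient $\pm1$. By Fubini's theorem, (d) too fails only on a null set. ∎

**Routes.** Fix $i$ and $\theta^i$, and drop them from the notation. Write $g_\varphi$, $v_\varphi$ for the targets and directions, and put
$$x_\varphi:=\xi(g_\varphi),\qquad U:=\operatorname{conv}\{x_\varphi:\varphi\in\Theta^{-i}\}\subset\mathbb R^2.$$
By (c), there are disjoint closed discs centered at the $x_\varphi$ such that no line meets three of them. Let $\psi_\varphi:\mathbb R^2\to[0,1]$ be smooth and supported in the corresponding disc, with $\psi_\varphi(x_\varphi)=1$. Define
$$
\Psi_0(x):=h+x_1(\delta_1-\delta_0)+x_2(\delta_2-\delta_0),
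$$
$$
\Psi(x):=\Psi_0(x)+\sum_\varphi\psi_\varphi(x)\big(g_\varphi-\Psi_0(x_\varphi)\big).
$$
Then
$$
\xi(\Psi(x))=x,\qquad\Psi(x_\varphi)=g_\varphi,\qquad\pi\Psi(x)=\pi h+\sum_\varphi\psi_\varphi(x)v_\varphi. \tag{2.4}
$$
Thus $\Psi$ parametrizes a surface through all the targets. Along any line in the plane, $\pi\Psi-\pi h$ stays in the span of at most two directions.

By (a) and (b), $\Psi_0$ has full support on $U$. On the disc around $x_\varphi$, the vector $\Psi(x)$ differs from a mixture of $\Psi_0(x_\varphi)$ and $g_\varphi$ only by $\Psi_0(x)-\Psi_0(x_\varphi)$. We take the discs small enough that $\Psi$ also has full support on $U$.

Let $m\in(0,1)$ be a lower bound on the coordinates of $\Psi$ on $U$, and let $M\ge1$ bound the norm of its derivative $D\Psi$ there, for all players and types. Choose $a>0$, and then $\eta>0$, so that
$$
adN\le\min\Big\{\frac m2,\frac\varepsilon4\Big\},\qquad aN^2\le\frac\rho4,\qquad M\eta\le\frac m2,\qquad16NM\eta\le a\rho^2. \tag{2.5}
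$$

**The response rule.** Let $\chi_\varphi:\mathbb R^d\to[0,1]$ be Lipschitz, equal to $1$ within distance $\rho$ of $F(\varphi)$, and equal to $0$ at distance $2\rho$ or more. At most one of these functions is positive at any point. Put
$$
X(x,y):=\eta\sum_\varphi\chi_\varphi(y)\,\frac{x_\varphi-x}{\max\{|x_\varphi-x|,\eta/2\}}.
$$
This velocity has norm at most $\eta$ and points toward the target that the signal indicates.

For $z$ in the affine hull of $\Delta$, let $\bar x$ be the point of $U$ nearest to $\xi(z^i)$, and define
$$
R(z,\tau):=\Psi(\bar x)+D\Psi(\bar x)X(\bar x,y^i(z))+aJL\tau. \tag{2.6}
$$
By (2.5), $R(z,\tau)$ is a mixed action. It is Lipschitz in $z$ and affine in $\tau$. The first two terms move the player slowly along the surface. The third echoes the opponents' play.

A *trajectory* is a solution of
$$
\dot z=R(z,\tau)\otimes\tau-z, \tag{2.7}
$$
where $\tau=\tau(r)$ is any measurable function of the continuous time $r$. One may think of $r$ as $\log t$. In (2.7) the player sees $\tau$ before he responds. The minimax theorem will remove this advantage.

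We need the following converse Lyapunov theorem.

**Theorem (Lin, Sontag and Wang [1996]).** *Consider $\dot z=\Phi(z,\tau)$ on a Euclidean space, where $\tau(\cdot)$ is measurable with values in a compact set, and $\Phi$ is continuous and locally Lipschitz in $z$, uniformly in $\tau$. Let $C$ be non-empty, compact, forward invariant, and uniformly globally asymptotically stable. That is, uniformly in $\tau(\cdot)$, solutions that start near $C$ stay near it, and solutions that start in a bounded set stay uniformly bounded and converge uniformly to $C$. Then there is a $C^\infty$ function $P\ge0$, vanishing exactly on $C$, with $\nabla P(z)\cdot\Phi(z,\tau)<0$ for all $z\notin C$ and all $\tau$.*

**Lemma 2.5.** *There is a B-set $C=C^i(\theta^i)$, with a potential strategy of the form $\sigma(z)=R(z,\hat\tau(z))$, such that:*

*(a) Trajectories that start in $C$ remain in $C$. For every $T$, each point of $C$ is a limit of endpoints of such trajectories of duration $T$.*

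*(b) Along these trajectories, writing $x:=\xi(z^i)$ and $y:=y^i(z)$, we have*
$$
x\in U,\qquad\dot x=X(x,y),\qquad z^i=\Psi(x)+aJy. \tag{2.8}
$$

**Proof.** *Step 1: The set.* Every trajectory satisfies $z(r)\in e^{-r}z(0)+(1-e^{-r})\Delta$. Hence the closed unit neighborhood $B$ of $\Delta$ in its affine hull is forward invariant. Every bounded set is carried into $B$ in bounded time.

Let $B_T$ be the closure of the set of endpoints of trajectories of duration $T$ that start in $B$. These compact sets decrease with $T$. Their intersection $C$ is non-empty, lies in $\Delta$, and attracts bounded sets uniformly.

By Gronwall's inequality, solutions depend continuously on their starting point, uniformly in $\tau(\cdot)$ over bounded time intervals. Thus each $B_T$ is forward invariant, and so is $C$. The same continuity on $[0,T]$, together with attraction after a large time $T$, shows that $C$ is stable.

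A point of $C$ is approximated by the endpoint of an arbitrarily long trajectory from $B$. At time $T$ before its end, that trajectory is arbitrarily close to $C$. Restarting it there from a nearest point of $C$ proves (a).

*Step 2: The strategies.* A trajectory from $z\in C$ with constant $\tau$ passes through a point of the form (2.2) for every $\alpha$. By Lemma 2.3, $C$ is a B-set.

Let $P$ be given by the converse Lyapunov theorem. For $z\in\Delta\setminus C$, the expression
$$\nabla P(z)\cdot\big(R(z,\hat\tau)\otimes\tau-z\big)$$
is affine in each of $\hat\tau$ and $\tau$, and is negative when $\hat\tau=\tau$. By the minimax theorem, some $\hat\tau$ makes it negative for all $\tau$. The same $\hat\tau$ works in a neighborhood of $z$. A partition of unity gives a continuous choice $\hat\tau(z)$ on $\Delta\setminus C$. On $C$, let $\hat\tau$ be any constant. Then (P1)–(P3) hold.

*Step 3: The surface.* Taking marginals in (2.7) and using (2.4) gives
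$$\dot x=\bar x-x+X(\bar x,y),\qquad\dot y=L\tau-y.$$
The vector $X(\bar x,y)$ is a non-negative multiple of some $x_\varphi-\bar x$, so $(x-\bar x)\cdot X(\bar x,y)\le0$. Therefore $\operatorname{dist}(x,U)$ decays at least as fast as $e^{-r}$. It follows that $x\in U$ on $C$, and that $\dot x=X(x,y)$ there.

Along a trajectory in $C$, the vector $n:=z^i-\Psi(x)-aJy$ satisfies $\dot n=-n$, by (2.6). Since $n$ is bounded on $C$, part (a) implies that $n=0$ on $C$. ∎

**The traces.** For $V\in\mathcal V$, let $\Pi_V$ be the orthogonal projection onto $V^\perp$. Under $z\in\Delta$, regard $Y^j:=\Pi_V\pi\delta_{s^j}$ as a random vector, and define
$$
G^i_V(z):=\sum_{j\ne i}\operatorname{sgn}(j-i)\Big(E_z[Y^i\cdot Y^j]-E_z[Y^i]\cdot E_z[Y^j]\Big).
$$
The expression in parentheses is symmetric in $i$ and $j$. Therefore
$$
\sum_iG^i_V(z)=0\quad\text{for all }z\in\Delta\text{ and }V\in\mathcal V. \tag{2.9}
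$$
The next lemma is the heart of the proof. The number $w$ in it measures how recently the signal was away from $F^i(\theta^{-i})$.

**Lemma 2.6.** *There are constants $\kappa,K_1>0$ with the following property. Let $z$ be the endpoint of a trajectory of duration $T$ in $C^i(\theta^i)$. Put $b:=\Psi(\xi(z^i))$, and suppose that $\operatorname{dist}(y^i(z),F^i(\theta^{-i}))\le\rho$. Then there are $w\in(0,1]$ and a subspace $W$, spanned by at most two directions, such that:*

*(a) $\pi b-\pi h^i(\theta^i)\in W$, and $|b-g^i(\theta)|\le K_1w$.*

*(b) $G^i_V(z)\ge\kappa w-K_1e^{-T}$ for every $V\in\mathcal V$ that contains $W$ and satisfies $\operatorname{dist}(y^i(z),o^i(\theta^{-i})+V)\le\rho/2$.*

*(c) $G^i_{\{0\}}(z)\ge\kappa\,|z-z^i\otimes z^{-i}|^2-K_1w$.*

**Proof.** Constants in $O(\cdot)$ may depend on the construction, but not on the trajectory or on $T$. Write $\varphi:=\theta^{-i}$. Along the trajectory put
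$$p:=z^i,\qquad q:=z^{-i},\qquad b:=\Psi(x),\qquad c:=z-p\otimes q.$$

*Step 1: A formula for the trace.* We have $R(z,\tau)=p+\dot p$ and $\tau=q+\dot q$. Substituting in (2.7) gives $\dot c=\dot p\otimes\dot q-c$, and so
$$
c(T)=e^{-T}c(0)+\int_0^Te^{r-T}\,\dot p\otimes\dot q\;dr. \tag{2.10}
$$
Now $G^i_V(z)$ is the value at $c$ of the linear functional that sends $p'\otimes q'$ to $(\Pi_V\pi p')\cdot(\Pi_VLq')$. By (2.8), $\dot p=\dot b+aJ\dot y$. Therefore
$$
G^i_V(z(T))=O(e^{-T})+\int_0^Te^{r-T}\Big(a|\Pi_V\dot y|^2+(\Pi_V\pi\dot b)\cdot\dot y\Big)dr. \tag{2.11}
$$
Note that $|\dot b|\le M\eta$, $|\dot y|\le2N$ and $|\dot q|\le2$.

*Step 2: The last route.* Let $r_0$ be the supremum of the times $r\le T$ at which $\operatorname{dist}(y(r),F(\varphi))>\rho$, with $r_0:=0$ if there are none. Put $w:=e^{r_0-T}$.

On $[r_0,T]$ we have $\chi_\varphi(y)=1$. Thus $x$ moves on a straight line toward $x_\varphi$, at speed $\min\{\eta,2|x-x_\varphi|\}$. This line meets at most two discs. Let $W$ be the span of their directions. By (2.4), both $\pi b-\pi h$ and $\pi\dot b$ lie in $W$ throughout $[r_0,T]$.

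Within time $2/\eta$, the distance $|x-x_\varphi|$ falls to $\eta/2$ or less. After that it decays at rate $2$. Hence, for $r\ge r_0$, both $|b-g_\varphi|$ and $|\dot b|$ are $O(e^{-2(r-r_0)})$. This proves (a). Splitting the integral at $r_0$, it also gives
$$
\int_0^Te^{r-T}|\dot b|\,dr=O(w). \tag{2.12}
$$

*Step 3: Proof of (b).* Since $W\subset V$, the term $(\Pi_V\pi\dot b)\cdot\dot y$ vanishes after $r_0$. If $r_0=0$, the integral in (2.11) is non-negative and $w=e^{-T}$, so (b) holds for large $K_1$.

Suppose that $r_0>0$. Then $y(r_0)$ is at distance at least $\rho$ from $o(\varphi)+V$, while $y(T)$ is within $\rho/2$ of it. By the Cauchy–Schwarz inequality,
$$
\frac{\rho^2}4\le\Big(\int_{r_0}^T|\Pi_V\dot y|\,dr\Big)^2\le\frac1w\int_{r_0}^Te^{r-T}|\Pi_V\dot y|^2\,dr.
$$
The first term of the integrand in (2.11) therefore contributes at least $a\rho^2w/4$. The second contributes only before $r_0$, and by at most $2NM\eta w$ in absolute value. By (2.5), this is at most $a\rho^2w/8$. Thus (b) holds for any $\kappa\le a\rho^2/8$.

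*Step 4: Proof of (c).* Put $I:=\int_0^Te^{r-T}|\dot y|^2\,dr$. Since $e^{-T}\le w$, equations (2.11) and (2.12) give
$$G^i_{\{0\}}(z(T))\ge aI-O(w).$$
Equations (2.10) and (2.12), with the Cauchy–Schwarz inequality, give $|c(T)|\le2ad\sqrt I+O(w)$. Hence $|c(T)|^2\le8a^2d^2I+O(w)$, and (c) follows for small $\kappa$. ∎

**Proof of Theorem 2.1.** Fix $\theta$. By (2.5), the mapping
$$
(p^i)_i\longmapsto\Big(g^i(\theta)+aJ\sum_{j\ne i}\operatorname{sgn}(j-i)\,\pi p^j\Big)_i \tag{2.13}
$$
sends $\prod_i\Delta(S^i)$ into itself. It is a contraction with constant at most $1/2$ for the norm $\max_i|p^i|$. Let $z(\theta)$ be the product of the mixed actions in its fixed point. Its marginals are within $\varepsilon/4$ of the targets, hence within $\varepsilon$ of $f(\theta)$.

We prove (ii). Let $z\in\Delta$, and let $\zeta>\max_i\operatorname{dist}(z,C^i(\theta^i))$. It suffices to show that $|z-z(\theta)|^2=O(\zeta)$. Since $\Delta$ is bounded, we may assume that $\zeta$ is small.

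Choose $T$ with $e^{-T}\le\zeta$. By Lemma 2.5(a), for each $i$ there is an endpoint $z_{(i)}$ of a trajectory of duration $T$ in $C^i(\theta^i)$ with $|z_{(i)}-z|\le\zeta$. By (2.8),
$$z_{(i)}^i=b_i+aJy^i(z_{(i)}),$$
where $b_i$ lies on player $i$'s surface. It follows that
$$
\Big|y^i(z_{(i)})-\sum_{j\ne i}\operatorname{sgn}(j-i)\,\pi b_j\Big|\le aN^2+O(\zeta)\le\frac\rho2. \tag{2.14}
$$
By (2.4), each $\pi b_j-\pi h^j(\theta^j)$ is a multiple of one direction. The sum in (2.14) therefore lies in $F^i(\theta^{-i})$. So Lemma 2.6 applies to every player, and yields $w_i$ and $W_i$.

Put $V:=W_1+\dots+W_N$, which belongs to $\mathcal V$. By Lemma 2.6(a), the sum in (2.14) lies in $o^i(\theta^{-i})+V$. Hence Lemma 2.6(b) applies to all the players *with the same $V$*. The functions $G^i_V$ are Lipschitz on $\Delta$, so (2.9) gives
$$
\kappa\sum_iw_i\le\sum_iG^i_V(z_{(i)})+O(\zeta)=\sum_iG^i_V(z)+O(\zeta)=O(\zeta).
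$$
Thus $b_i=g^i(\theta)+O(\zeta)$ for all $i$. The marginals of $z$ are then moved by only $O(\zeta)$ under the contraction (2.13), and so $z^i=z^i(\theta)+O(\zeta)$.

Next, sum Lemma 2.6(c) over the players and use (2.9) with $V=\{0\}$. This gives
$$|z-z^i\otimes z^{-i}|=O(\sqrt\zeta)\quad\text{for every }i.$$
Applying these estimates one player at a time, each after summing out the preceding players, yields $|z-\bigotimes_iz^i|=O(\sqrt\zeta)$. This proves (ii).

By (ii), the intersection contains no point other than $z(\theta)$. It is non-empty: if every player approaches his set, it contains all limit points of $z_t$. This proves (i).

Finally, at $z(\theta)$ we have $\xi(z^i)=\xi(g^i(\theta))$. The signal $y^i$ is within $aN^2$ of $\sum_{j\ne i}\operatorname{sgn}(j-i)\pi g^j(\theta)$, which lies in $F^i(\theta^{-i})$. Hence $X=0$, and
$$R(z(\theta),\hat\tau)=g^i(\theta)+aJL^i\hat\tau.$$
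For every $\hat\tau$, this is within $3\varepsilon/4$ of $f^i(\theta)$. Continuity of $R$ gives (iii). ∎

## 3. Nash Equilibrium

### 3.1. Model and Main Result

A game is a profile $u=(u^i)_i$ of payoff functions $u^i:S\to[0,1]$. An *$\varepsilon$-equilibrium* is a profile of mixed actions at which no player can gain more than $\varepsilon$ by deviating.

A *system* assigns to each player $i$ and each $u^i$ a guarantee $C^i(u^i)$. Its *outcome set* in the game $u$ is
$$
\mathcal O(u):=\bigcap_iC^i(u^i).
$$
This set is never empty, since the players can approach their sets simultaneously. A system is *$\varepsilon$-Nash* if, in every game, every outcome is within distance $\varepsilon$ of the product distribution of an $\varepsilon$-equilibrium.

**Theorem 3.1.** *Assume that $|S^i|\ge4N+4$ for all $i$, and let $\varepsilon>0$. There is a system of B-sets, each with a potential strategy, such that in every game $u$:*

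*(i) The outcome set is a single point $z(u)$, the product distribution of an $\varepsilon$-equilibrium.*

*(ii) If all players use their potential strategies, then almost surely $z_t\to z(u)$, and their mixed actions form an $\varepsilon$-equilibrium in every period from some time on.*

*(iii) If all players use Blackwell's strategies, then $E|z_t-z(u)|^2\le K/\sqrt t$, where $K$ depends only on the action sets and on $\varepsilon$.*

**Proof.** Let $\Theta^i$ be a finite $\varepsilon/4$-net of $[0,1]^S$ in the maximum norm. The type of a player is a nearest point of $\Theta^i$ to his payoff function. Let $f(\theta)$ be a Nash equilibrium of the game $\theta$. It is an $\varepsilon/2$-equilibrium of every game whose types are $\theta$.

Choose $\varepsilon'>0$ so that moving each mixed action by at most $\varepsilon'$ changes every gain from deviation by at most $\varepsilon/2$. Apply Theorem 2.1 with $\varepsilon'$. Part (i) is immediate. Part (ii) follows from Lemma 2.2 and Theorem 2.1(iii). Part (iii) follows from Theorem 2.1(ii) and Blackwell's bound. ∎

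### 3.2. Counterexamples

The system just constructed does not promise the absence of regret, changes abruptly with the payoffs, and gives only approximate equilibria. We now show why. The results of this subsection hold for all $N\ge2$ and all action sets, so they apply to the setting of Theorem 3.1.

Label two actions of each player $1$ and $2$. In the *coordination game*, players 1 and 2 receive $1$ if they both choose action 1 or both choose action 2, and receive $0$ otherwise. Every other player receives $1$ for action 1 and $0$ for any other action. Write $\delta_{kl}$ for the unit mass at the profile where players 1 and 2 choose $k$ and $l$ and the rest choose action 1.

The *Hannan set* of player $i$ is
$$
H^i:=\{z\in\Delta:u^i(k,z^{-i})\le u^i(z)\text{ for all }k\in S^i\}.
$$

**Proposition 3.2.** *The role of Hannan-consistency. In the coordination game, every guarantee of any player $i$ that is contained in $H^i$ contains*
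$$
z^*:=\tfrac13(\delta_{11}+\delta_{12}+\delta_{22}).
$$
*Consequently, for small $\varepsilon$, no system whose guarantees lie in the Hannan sets is $\varepsilon$-Nash.*

**Proof.** We may assume that the guarantee $C$ is a B-set. Letting $\alpha\to1$ in (2.2) shows that, for every $\tau$, the set $C$ contains some $\sigma\otimes\tau$. Since $C\subset H^i$, this $\sigma$ is a best reply to $\tau$. For $i\ge3$, taking $\tau=(z^*)^{-i}$ proves the claim.

Let $i=1$, and let players $3,\dots,N$ choose action 1. If player 2 mixes actions 1 and 2 with slightly more weight on action 1, the only best reply is action 1. Since $C$ is closed, it contains $\frac12(\delta_{11}+\delta_{12})$. At this point the regret for action 2 is exactly zero.

Apply (2.2) there, with player 2 choosing action 2 and $\alpha=1/3$. The regret for action 2 becomes $(1-\sigma_2)/3$. This forces $\sigma_2=1$, and the resulting point is $z^*$.

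For player 2, start in the same way from $\frac12(\delta_{12}+\delta_{22})$, and let player 1 choose action 1. The resulting point is again $z^*$. Finally, $z^*$ is at positive distance from the product distributions. ∎

This obstruction remains even if each player knows the whole game.

**Proposition 3.3.** *The role of continuity in the payoffs. For small $\varepsilon$, no $\varepsilon$-Nash system consists of B-sets that depend continuously on $u^i$ in the Hausdorff metric.*

**Proof.** For $\lambda\in[0,1]$ define a game $u_\lambda$ as follows. Each of players 1 and 2 receives $2/3$ from action 1 if the other also chooses it, and $1/3$ from action 1 otherwise. He receives $\lambda$ from action 2 and $0$ from any other action. The remaining players are as before.

Let $x$ be the probability that player 1 chooses action 1. In a Nash equilibrium, $x=1$ when $\lambda=0$, and $x=0$ when $\lambda=1$. If $0<x<1$, player 1's indifference makes player 2's probability of action 1 equal to $3\lambda-1$. This cannot be $0$ or $1$, since player 2 would then deviate. So player 2 is indifferent too, and $x=3\lambda-1$.

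Suppose that there is a system as in the statement, with $\varepsilon<1$. The function
$$D(z,\lambda):=\max_i\operatorname{dist}(z,C^i(u^i_\lambda))$$
is continuous. Choose $\gamma\in(0,\varepsilon]$ so that every pair $(z,\lambda)$ with $D\le\gamma$ is within $\varepsilon$ of a pair with $D=0$. Put $\beta:=\gamma^2/4$.

Given a pair with $D\le\gamma$, replace $z$ by $(1-\beta)z+\beta\bigotimes_i\sigma^i$, where each $\sigma^i$ satisfies (2.1). By (2.3), we now have $D^2\le(1-\beta/2)\gamma^2$. By uniform continuity, we may then increase $\lambda$ by a fixed positive amount and keep $D\le\gamma$.

Starting from an outcome of $u_0$, this produces a finite sequence along which $\lambda$ increases from $0$ to $1$, while $z$ moves in steps of size at most $\varepsilon$. For small $\varepsilon$, the coordinate $x$ passes near $3/4$ and later near $1/4$.

If such systems existed for $\varepsilon\to0$, we would obtain Nash equilibria with $x=3/4$ at some $\lambda$, and with $x=1/4$ at some $\lambda'\ge\lambda$. But $\lambda=7/12$ and $\lambda'=5/12$, a contradiction. ∎

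**Proposition 3.4.** *The role of $\varepsilon>0$. If every guarantee of a system has a potential strategy, then every outcome set is connected, and the system is not $0$-Nash.*

**Proof.** Fix a game, and let $Q$ be the sum of the players' potentials. Its zero set is $\mathcal O(u)$. By (P3), at every $z\in\Delta$ with $Q(z)>0$ we have
$$\nabla Q(z)\cdot\Big(\bigotimes_i\sigma^i(z)-z\Big)<0.$$

Suppose that $\mathcal O(u)$ splits into two disjoint non-empty compact sets, and take disjoint open neighborhoods of them. For small $\gamma>0$, these neighborhoods cover $\{Q\le\gamma\}$. A partition of unity gives a Lipschitz mapping $\mu:\Delta\to\Delta$ with $\nabla Q(z)\cdot(\mu(z)-z)<0$ whenever $Q(z)\ge\gamma$.

The flow of $\dot z=\mu(z)-z$ preserves $\{Q\le\gamma\}$, and carries all of $\Delta$ into that set in finite time. The image of $\Delta$ is connected, so it lies in only one of the neighborhoods. Yet a solution that starts in either part of $\mathcal O(u)$ never leaves the neighborhood of that part. This contradiction proves connectedness.

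Now suppose that the system is $0$-Nash, and let $s$ be a strict equilibrium of $u$. Fix $i$, and change the other players' payoffs so that their actions in $s$ are strictly dominant. Then $s$ is the only equilibrium, so $\delta_s\in C^i(u^i)$. Thus $\mathcal O(u)$ contains every strict equilibrium. The coordination game has two of these, and each is isolated among the Nash equilibria. Its outcome set is therefore disconnected, which is impossible. ∎

For related topological obstructions to Nash dynamics, see Milionis, Papadimitriou, Piliouras and Spendlove [2023].

## 4. Convex Guarantees and Correlated Equilibria

Let $N=2$. Denote by $\mathcal R^i(u^i)$ the set of distributions at which player $i$ has no positive conditional regret. These sets form a convex system whose outcomes are the correlated equilibria. We show that convex guarantees can do no better. The first part below extends the minimality result of Arunachaleswaran, Collina and Schneider [2024] to guarantees that are not themselves assumed to exclude regret.

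Call $u^i$ *non-degenerate* if no mixed action of the opponent has more pure best replies than the size of its support. This holds for almost every $u^i$, since a violation makes a square submatrix, bordered by a column of ones, singular.

**Theorem 4.1.** *Let $N=2$, with any action sets.*

*(i) Consider a system of convex guarantees in which every outcome that is a product distribution is a Nash equilibrium. Then $C^i(u^i)\supset\mathcal R^i(u^i)$ for every non-degenerate $u^i$. In particular, in almost every game, every correlated equilibrium is an outcome.*

*(ii) For small $\varepsilon$, no system of convex guarantees is $\varepsilon$-Nash.*

**Proof.** *Step 1: Test games.* Let $A$ be a non-degenerate payoff matrix of player 1. Let $Q_k$ be the polytope of mixed actions of player 2 to which $k$ is a best reply. Then $\mathcal R^1(A)$ is the convex hull of the points $\delta_k\otimes\tau$, where $\tau$ is a vertex of $Q_k$.

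Fix such a vertex. Let $I_2$ be its support and $I_1$ its set of pure best replies. Because $\tau$ is a vertex, $|I_1|\ge|I_2|$, and non-degeneracy gives equality. Hence the square linear system
$$
\sum_{l\in I_2}A_{jl}\tau_l=v\quad(j\in I_1),\qquad\sum_{l\in I_2}\tau_l=1, \tag{4.1}
$$
in the unknowns $(\tau,v)$ is non-singular.

Let $\sigma$ be any mixed action with support $I_1$. Consider the zero-sum game
$$
\tilde A_{jl}:=A_{jl}-\sum_{j'}\sigma_{j'}A_{j'l}+\mathbf 1_{\{l\notin I_2\}}.
$$
Against $\tau$, the rows in $I_1$ yield $0$ and the other rows yield less. Against $\sigma$, the columns in $I_2$ yield $0$ and the other columns yield more. So $\sigma$ and $\tau$ are optimal. Every optimal pair is supported in $I_1\times I_2$, and equalizes these rows and columns. The non-singularity of (4.1) and of its transpose shows that $(\sigma,\tau)$ is the only optimal pair.

Player 1 has the same best replies in $A$ and in $\tilde A$. Let $u^2$ be a positive affine transform of $-\tilde A$ with values in $[0,1]$. Then $(\sigma,\tau)$ is the unique Nash equilibrium of $(A,u^2)$.

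*Step 2: Proof of (i).* For a convex guarantee $C^1$, the correspondence
$$\tau'\mapsto\{\sigma':\sigma'\otimes\tau'\in C^1\}$$
has a closed graph and convex values. Its values are non-empty, by (2.2) with $\alpha\to1$ applied to a B-set inside $C^1$. The same holds for player 2. By Kakutani's theorem, every outcome set contains a product distribution.

In the test game, this product must be $\sigma\otimes\tau$. Hence $\sigma\otimes\tau\in C^1(A)$. Letting $\sigma\to\delta_k$ and using convexity gives $C^1(A)\supset\mathcal R^1(A)$. The argument for player 2 is symmetric.

*Step 3: Proof of (ii).* Suppose that there are convex $\varepsilon_n$-Nash systems $C^i_n$ with $\varepsilon_n\to0$. Their outcomes in each test game converge to its unique equilibrium. So every vertex of $\mathcal R^1(A)$ is a limit of points of $C^1_n(A)$. By convexity, each point in the interior of $\mathcal R^1(A)$, relative to the affine hull of $\Delta$, belongs to $C^1_n(A)$ for all large $n$. The same holds for player 2.

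Choose $z$ with full support, distinct conditional distributions $\tau_k$ given the rows $k$, and distinct conditional distributions given the columns. Then $z$ is not a product. With the payoffs
$$u^1(k,l):=2\tau_k(l)-|\tau_k|^2,$$
action $k$ is the unique best reply to $\tau_k$. Define $u^2$ symmetrically. Rescale both functions into $(0,1)$, and perturb them to be non-degenerate. Then $z$ is interior to both $\mathcal R^1(u^1)$ and $\mathcal R^2(u^2)$. So it is an outcome for all large $n$, although it is at positive distance from the products. This is a contradiction. ∎

## 5. Discussion and Extensions

1. *The number of actions*

The bound $4N+4$ provides $4N+1$ coordinates for the signal, two for the position on the surface, and one to make the probabilities sum to one. Any finite game can be brought within Theorem 3.1 by duplicating actions, provided that the players observe which copy is used. We do not know whether the theorem holds for smaller action sets as they stand.

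2. *Equilibrium selection*

The mapping $f$ in Theorem 2.1 is arbitrary. For instance, take an $\varepsilon/8$-net, and let $f(\theta)$ maximize the total payoff among the $\varepsilon/4$-equilibria of $\theta$. For small $\varepsilon'$, the unique outcome is then an $\varepsilon$-equilibrium whose total payoff is at least that of the best Nash equilibrium, minus $N\varepsilon$.

3. *Complexity*

The guarantees are built from equilibria of all the rounded games. The construction therefore uses Nash's existence theorem, and makes no claim to computational simplicity. Each player's own bound, $2/t$, is independent of the size of the game. The difficulty of Nash equilibrium appears in the constant $K$ that converts these bounds into distance from equilibrium. A large constant is to be expected from the communication lower bounds of Hart and Mansour [2010] and Babichenko and Rubinstein [2017].

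4. *Uncoupled dynamics*

Our strategies are stationary and uncoupled. This does not conflict with the impossibility theorem of Hart and Mas-Colell [2003], which concerns local stability of exact equilibria under smooth dynamics. The equilibria obtained here are approximate.

5. *Approximate consistency*

Proposition 3.2 rules out exact Hannan-consistency. Its proof uses the fact that a player with zero regret may have only one permissible action. Whether $\varepsilon$-Nash guarantees can keep each player's regret below $\varepsilon$ against all opponents remains open. So does the existence of $0$-Nash systems without smooth potentials.

## References

Arunachaleswaran, E. R., N. Collina and J. Schneider [2024], Pareto-Optimal Algorithms for Learning in Games, *Proceedings of the 25th ACM Conference on Economics and Computation*.

As Soulaimani, S., M. Quincampoix and S. Sorin [2009], Repeated Games and Qualitative Differential Games: Approachability and Comparison of Strategies, *SIAM Journal on Control and Optimization* 48, 2461–2479.

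Babichenko, Y. and A. Rubinstein [2017], Communication Complexity of Approximate Nash Equilibria, *Proceedings of the 49th ACM Symposium on Theory of Computing*, 878–889.

Blackwell, D. [1956], An Analog of the Minimax Theorem for Vector Payoffs, *Pacific Journal of Mathematics* 6, 1–8.

Foster, D. P. and S. Hart [2018], Smooth Calibration, Leaky Forecasts, Finite Recall, and Nash Dynamics, *Games and Economic Behavior* 109, 271–293.

Foster, D. P. and R. V. Vohra [1997], Calibrated Learning and Correlated Equilibrium, *Games and Economic Behavior* 21, 40–55.

Foster, D. P. and H. P. Young [2006], Regret Testing: Learning to Play Nash Equilibrium without Knowing You Have an Opponent, *Theoretical Economics* 1, 341–367.

Germano, F. and G. Lugosi [2007], Global Nash Convergence of Foster and Young's Regret Testing, *Games and Economic Behavior* 60, 135–154.

Greenwald, A. and A. Jafari [2003], A General Class of No-Regret Learning Algorithms and Game-Theoretic Equilibria, in *Learning Theory and Kernel Machines*, Springer, 2–12.

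Hannan, J. [1957], Approximation to Bayes Risk in Repeated Play, in *Contributions to the Theory of Games*, Vol. III, Princeton University Press, 97–139.

Hart, S. and Y. Mansour [2010], How Long to Equilibrium? The Communication Complexity of Uncoupled Equilibrium Procedures, *Games and Economic Behavior* 69, 107–126.

Hart, S. and A. Mas-Colell [2000], A Simple Adaptive Procedure Leading to Correlated Equilibrium, *Econometrica* 68, 1127–1150.

Hart, S. and A. Mas-Colell [2001], A General Class of Adaptive Strategies, *Journal of Economic Theory* 98, 26–54.

Hart, S. and A. Mas-Colell [2003], Uncoupled Dynamics Do Not Lead to Nash Equilibrium, *American Economic Review* 93, 1830–1836.

Hart, S. and A. Mas-Colell [2006], Stochastic Uncoupled Dynamics and Nash Equilibrium, *Games and Economic Behavior* 57, 286–303.

Hou, T.-F. [1971], Approachability in a Two-Person Game, *Annals of Mathematical Statistics* 42, 735–744.

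Kakade, S. M. and D. P. Foster [2008], Deterministic Calibration and Nash Equilibrium, *Journal of Computer and System Sciences* 74, 115–130.

Lin, Y., E. D. Sontag and Y. Wang [1996], A Smooth Converse Lyapunov Theorem for Robust Stability, *SIAM Journal on Control and Optimization* 34, 124–160.

Milionis, J., C. Papadimitriou, G. Piliouras and K. Spendlove [2023], An Impossibility Theorem in Game Dynamics, *Proceedings of the National Academy of Sciences* 120.

Perchet, V. [2014], Approachability, Regret and Calibration: Implications and Equivalences, *Journal of Dynamics and Games* 1, 181–254.

Spinat, X. [2002], A Necessary and Sufficient Condition for Approachability, *Mathematics of Operations Research* 27, 31–44.
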